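# The best marginal transformation in quantile-copula estimation: an $L^1$ barrier for nonnegative product kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-copula estimator of a conditional density transforms each variable and then smooths with a nonnegative product kernel. We ask how much other transformations can gain. For every smooth bivariate copula other than independence, the $L^1$ error of the estimated copula density is almost surely at least of order $n^{-1/3}$. This holds even if the monotone transformations, kernels and bandwidths are chosen after seeing both the sample and the true law. For copula densities that are positive and $C^1$ on the closed cube, we also allow vector covariates and arbitrary transformations that ignore the pairing of the observations. The expected error is then at least of order $n^{-2/(5+r)}$, where $r\ge1$ is the largest rank of the Fisher information. Both exponents are attained under second-order smoothness conditions. The bounds concern estimators in which every observation keeps its mass, and they are global: for the Frank copula, an explicit transformation gives an interior error of nearly $n^{-1/2}$.

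## 1 Introduction

### 1.1 Motivation

Consider $n$ independent copies $(X_i,Y_i)$ of a real pair $(X,Y)$ with marginal distribution functions $F,G$. If $g$ is the density of $Y$ and $c$ the copula density, the conditional density is
$$f(y|x)=g(y)\,c(F(x),G(y)).\tag{1}$$
Faugeras [6] estimates it by
$$\hat f(y|x)=\hat g(y)\,\hat c(F_n(x),G_n(y)).\tag{2}$$
Here $F_n,G_n$ are the empirical distribution functions, $\hat g$ is a kernel estimator, and $\hat c$ smooths the ranks with a nonnegative product kernel. For twice differentiable densities, the two factors have pointwise errors of order $n^{-2/5}$ and $n^{-1/3}$. Any improvement must therefore come from the copula factor.

Section 2.1 of [6] asks which transformation of the data is best, and proposes the quantile transform. We study a quantitative form of that question: can another transformation lower the order $n^{-1/3}$?

### 1.2 Estimation by transformation

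In one dimension, transformations can improve the rate. The distribution function makes the density flat, and Ruppert and Cline [14] obtain bias of arbitrarily high order by estimating it repeatedly. Data sharpening has a similar effect [9].

For copula densities, the probit transformation is studied in [3, 7], and Wen and Wu [17] combine it with a multiplicative correction. Reflection [8] and Bernstein polynomials [15] are other ways of smoothing each margin separately. These works analyse specified smoothers. They leave open what a transformation tailored to the true copula could achieve.

### 1.3 Existing lower bounds

Minimax bounds such as Stone's [16], invoked in [6], concern the worst law in a class. They say nothing about a given law, or about a transformation that depends on it.

The closest precedent we know is the theorem of Devroye and Penrod [5]; see also [4]. For every univariate density, a nonnegative kernel has expected $L^1$ error at least of order $n^{-2/5}$, whatever the bandwidth. That bound does not allow an optimization over transformations.

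### 1.4 A bound that survives transformation

We show that, in two or more dimensions, dependence itself creates such a barrier. Adding independent noise to two variables weakens their dependence, and processing them separately cannot restore it.

For smooth bivariate copulas, Theorem 3.1 gives the order $n^{-1/3}$ simultaneously for all monotone transformations. Theorem 3.2 assumes a positive $C^1$ copula density on the closed cube. It drops monotonicity and allows vector covariates, provided the transformations are computed without knowing which $Y_i$ goes with which $X_i$. Both theorems hold for each fixed dependent law satisfying their assumptions, however smooth it is.

Section 2 defines the estimators, and Section 3 proves the bounds and their sharpness. Section 4 shows what can be gained outside their scope, notably in the model simulated in [6]. Auxiliary lemmas are collected in Section 5.

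## 2 Presentation of the estimators

### 2.1 The copula scale

From now on $X$ takes values in $\mathbb R^d$ and $Y$ is real. For $d=1$, $F$ is the distribution function of $X$, assumed continuous. For $d>1$, $F$ is any one-to-one measurable map that makes $X$ uniform on $[0,1]^d$.

Put $U_i=F(X_i)$ and $V_i=G(Y_i)$. Let $P$ be the law of $(U_i,V_i)$ and $c$ its density. Formula (1) remains valid. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for measures with densities.

### 2.2 Product smoothers

A *product smoother* is a measure
$$\hat P=\frac1n\sum_{i=1}^n A_i\otimes B_i,$$
where $A_i$ and $B_i$ are probability measures on $\mathbb R^d$ and $\mathbb R$. They may always depend on $n$ and on the true law. We consider two classes.

* The smoother is **monotone** (for $d=1$) if $A_i$ is stochastically smaller than or equal to $A_j$ whenever $X_i<X_j$, and likewise for the $B_i$ and $Y_i$. Its dependence on the sample is otherwise arbitrary.
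* The smoother is **unpaired** if $A_i=A(U_i;\mathcal O)$ and $B_i=B(V_i;\mathcal O)$ for Markov kernels $A,B$. Here $\mathcal O$ consists of the two unordered sets $\{U_1,\dots,U_n\}$ and $\{V_1,\dots,V_n\}$. Equivalently, the kernels may use the two unordered sets of original observations.

In a transformation kernel estimator, $A_i$ is the law of $\tau^-(\tau(X_i)+a\xi)$. Here $\tau$ is the transformation, $a$ the bandwidth, $\xi$ a draw from the kernel, and $\tau^-$ the map back to the copula scale. The $B_i$ are built in the same way. If these maps are nondecreasing, the smoother is monotone, however the maps and bandwidths were selected.

This includes $\hat c$ in (2), which corresponds to $\tau=F_n$ and $\tau^-=\mathrm{id}$, and the probit estimator. Bernstein estimators and histograms on product grids are also monotone. Transformations by multivariate ranks give unpaired smoothers, as long as the bandwidths ignore the pairing.

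Mass placed outside the cube equals the deficit inside it. The $L^1$ error on the cube is therefore at least $\|\hat P-P\|/2$.

### 2.3 Back to the conditional density

Consider an estimator
$$\hat f(y|x)=\frac1n\sum_{i=1}^n p_i(x)q_i(y),\qquad p_i,q_i\ge0,\tag{3}$$
with finite masses $m_i=\int p_i\,dP_X\int q_i\,dy$, where $P_X$ is the law of $X$. Define its integrated error and its excess mass by
$$\mathrm{IAE}=\iint|\hat f-f|\,dy\,dP_X,\qquad \Delta=\frac1n\sum_i(m_i-1)_+ .$$
Normalize $p_i\,dP_X$ and $q_i\,dy$, and take their images under $F$ and $G$, using the uniform law for a factor of mass zero. This gives an associated product smoother. Since $1-n^{-1}\sum_i m_i\le\mathrm{IAE}$,
$$\|\hat P-P\|\le \mathrm{IAE}+\frac1n\sum_i|m_i-1|\le2(\mathrm{IAE}+\Delta).\tag{4}$$

**Remark 1.** Estimator (2) has the form (3), and its associated smoother is unpaired. For compactly supported kernels of bounded variation and $a\asymp n^{-1/6}$,
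$$E\Delta=O\big((na)^{-1/2}+E\|\hat g-g\|_1\big).$$
Indeed, for the observation of a given rank, $\int p_i\,dP_X$ is a weighted sum of $O(na)$ uniform spacings. Its mean is at most $1+O(1/(na))$ and its variance is $O(1/(na))$. These sums are uniformly bounded outside an event of exponentially small probability. The same holds for $\int q_i$ with $g$ in place of $\hat g$, and restoring $\hat g$ costs $O(\|\hat g-g\|_1)$ on average over $i$. Thus $E\Delta=o(n^{-1/3})$ when $\hat g$ has its usual $L^1$ rate $n^{-2/5}$.

## 3 Asymptotic results

### 3.1 Notation and assumptions

Let $P_n$ be the empirical measure of the $(U_i,V_i)$, and write $P\varphi=\int\varphi\,dP$. For $d=1$, let $C$ and $C_n$ be the distribution functions of $P$ and $P_n$. Let $\hat U_i,\hat V_i$ be the ranks divided by $n+1$. The letter $L$ denotes positive constants that depend only on $P$ and may change from line to line.

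**(A)** $d=1$, and the derivatives $\partial_u^i\partial_v^jC$, $0\le i,j\le2$, are continuous on $(0,1)^2$. For every compact $I\subset(0,1)$, $C_{uu}$ is bounded on $I\times(0,1)$ and $C_{vv}$ is bounded on $(0,1)\times I$.

**(B)** $c$ is positive and continuously differentiable on $[0,1]^{d+1}$.

Condition (A) holds whenever $c\in C^2([0,1]^2)$. It allows $c$ to vanish and to be unbounded at the corners. Direct differentiation verifies it for the nondegenerate Gaussian, Frank and Gumbel copulas, and for Clayton copulas with positive parameter.

Under (B), put
$$r=\max_u\ \operatorname{rank}\int_0^1\frac{\nabla_uc\,\nabla_uc^{\top}}{c}(u,v)\,dv .$$
Then $r=0$ exactly when $X$ and $Y$ are independent. In that case uniform $A_i$ and $B_i$ give zero error.

### 3.2 Monotone transformations

**Theorem 3.1.** *Assume (A), and that $X$ and $Y$ are not independent. There is $\kappa=\kappa(P)>0$ such that, almost surely, for all large $n$, every monotone product smoother satisfies*
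$$\|\hat P-P\|\ge\kappa n^{-1/3}.$$

**Proof.** Set $\varepsilon=\eta n^{-1/3}$ and $k=\lfloor\delta\varepsilon^{-1/2}\rfloor$. The constants $\delta,\eta\in(0,1)$ are chosen below and depend only on $P$. Almost surely, for large $n$, the following hold:

* $\sup|C_n-C|\le\varepsilon$, because this supremum is $O(\sqrt{\log\log n/n})$ [13];
* distinct $U_i$, and distinct $V_i$, are more than $n^{-4}$ apart, by the Borel–Cantelli lemma;
* the conclusions of Lemma 5.3.

Fix such a sample, and suppose that a monotone smoother has $\|\hat P-P\|\le\varepsilon$.

*Random thresholds.* Let $\xi,\zeta$ be independent uniform variables, and let $\mathsf E$ denote expectation over them alone. Using quantile functions, put $\tilde U_i=A_i^{-1}(\xi)$ and $\tilde V_i=B_i^{-1}(\zeta)$. Then $(\tilde U_i,\tilde V_i)$ has law $A_i\otimes B_i$.

Let $S(s)$ be $\max\{U_i:\tilde U_i\le s\}$ rounded up to a multiple of $n^{-4}$, with $\max\emptyset=0$. Define $T(t)$ in the same way from the $V_i$. The processes $S,T$ are independent, nondecreasing and $[0,1]$-valued. By monotonicity,
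$$\tilde U_i\le s\iff U_i\le S(s),\qquad \tilde V_i\le t\iff V_i\le T(t).\tag{5}$$
Hence $\hat P$ has distribution function $\mathsf EC_n(S(s),T(t))$, with margins $\mathsf EC_n(S(s),1)$ and $\mathsf EC_n(1,T(t))$. For $s,t\in[0,1]$ this gives
$$|\mathsf EC(S(s),T(t))-C(s,t)|\le2\varepsilon,\quad|\mathsf ES(s)-s|\le2\varepsilon,\quad|\mathsf ET(t)-t|\le2\varepsilon.\tag{6}$$
Lemma 5.2 provides compact intervals $I,J\subset(0,1)$, depending only on $P$, such that $c>0$ on $I\times J$ and
$$\mathsf E(S(s)-s)^2+\mathsf E(T(t)-t)^2\le L\varepsilon\qquad(s\in I,\ t\in J).\tag{7}$$

*A test function.* Divide $I$ and $J$ into $2k$ equal parts, with knots $s_0<\dots<s_{2k}$ and $t_0<\dots<t_{2k}$. Define the Haar functions
$$H_l(u)=\mathbf 1_{u\le s_{2l}}-2\cdot\mathbf 1_{u\le s_{2l-1}}+\mathbf 1_{u\le s_{2l-2}},$$
and define $H^*_m(v)$ likewise from the $t$-knots. For signs $\sigma_{lm}$, put
$$\varphi(u,v)=\sum_{l,m=1}^k\sigma_{lm}H_l(u)H^*_m(v).\tag{8}$$
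Then $|\varphi|\le1$. By Lemma 5.3(i), the signs can be chosen so that $(P_n-P)\varphi\ge\gamma k/\sqrt n$.

Let $\tilde\varphi$ have the same signs, but knots $S(s_l)$ and $T(t_m)$. By (5), $\hat P\varphi=\mathsf EP_n\tilde\varphi$, so
$$(\hat P-P)\varphi=(P_n-P)\varphi+\underbrace{\mathsf E(P_n-P)(\tilde\varphi-\varphi)}_{D_1}+\underbrace{\mathsf EP\tilde\varphi-P\varphi}_{D_2}.$$

*Bound on $D_1$.* The margins of $P$ are uniform, so (7) gives
$$\mathsf EP(\tilde\varphi\ne\varphi)\le\sum_l\mathsf E|S(s_l)-s_l|+\sum_m\mathsf E|T(t_m)-t_m|\le Lk\sqrt\varepsilon\le L\delta.$$
Lemma 5.3(ii) and Jensen's inequality yield $|D_1|\le L\sqrt\delta\,k/\sqrt n+8k^2/n$. Fix $\delta$ so that $L\sqrt\delta\le\gamma/2$ in this bound.

*Bound on $D_2$.* Define finitely supported signed measures $\lambda_l$ by
$$\lambda_l\phi=\mathsf E\big[\phi(S(s_{2l}))-2\phi(S(s_{2l-1}))+\phi(S(s_{2l-2}))\big],$$
and define $\lambda_m^*$ likewise from $T$. By independence, $\mathsf EP\tilde\varphi=\sum\sigma_{lm}(\lambda_l\otimes\lambda^*_m)C$.

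Since $\varepsilon\le k^{-2}$, the Taylor inequality (13), together with (6) and (7), gives
$$|\lambda_l\phi|\le Lk^{-2}N_I(\phi),\qquad|\lambda^*_m\phi|\le Lk^{-2}N_J(\phi).$$
Apply the second inequality to $C(u,\cdot)$ for $u\in[0,1]$, and to $C_{uu}(u,\cdot)$ for $u$ in a compact neighbourhood of $I$. By (A), the function $\phi(u)=\lambda^*_mC(u,\cdot)$ has $N_I(\phi)\le Lk^{-2}$. The first inequality then gives $|(\lambda_l\otimes\lambda_m^*)C|\le Lk^{-4}$.

Summing, $|\mathsf EP\tilde\varphi|\le Lk^{-2}$. The same argument with $S(s)=s$ and $T(t)=t$ bounds $|P\varphi|$. Hence $|D_2|\le Lk^{-2}$.

*Conclusion.* We have obtained
$$\varepsilon\ge(\hat P-P)\varphi\ge\frac{\gamma k}{2\sqrt n}-\frac{8k^2}n-\frac L{k^2}.$$
After multiplication by $n^{1/3}$, this reads $\eta\ge\frac12\gamma\delta\eta^{-1/2}-L\eta\delta^{-2}-o(1)$. For small enough $\eta$ it fails for all large $n$. Take $\kappa=\eta$. ∎

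### 3.3 Arbitrary transformations and vector covariates

**Theorem 3.2.** *Assume (B) and $r\ge1$. There are $\kappa>0$ and $n_0$, depending only on $P$, such that for $n\ge n_0$ every unpaired product smoother satisfies*
$$E\|\hat P-P\|\ge\kappa n^{-2/(5+r)}.$$

**Proof.** Set $\varepsilon=\eta n^{-2/(5+r)}$ and $k=\lfloor\delta\varepsilon^{-1/2}\rfloor$, and suppose that $E\|\hat P-P\|\le\varepsilon$. For large $n$ we have $n^{-1/2}\le\varepsilon$.

Lemma 5.5 gives a bounded map $w(u,v)=(\Phi(u),\Psi(v))\in\mathbb R^r\times\mathbb R$. Its law under $P$ dominates $\gamma$ times Lebesgue measure on a unit cube. With $\bar w_j=\int w\,d(A_j\otimes B_j)$, it also satisfies
$$E\,\frac1n\sum_j\int|w-\bar w_j|^2\,d(A_j\otimes B_j)\le L\varepsilon.\tag{9}$$

Cut this cube into $N=k^{r+1}$ equal cubes. Choose one of them, $Q=Q'\times Q''$, uniformly and independently of the data. Put
$$\alpha_j=A_j(\Phi\in Q'),\quad\beta_j=B_j(\Psi\in Q''),\quad\hat p=\frac1n\sum_j\alpha_j\beta_j,\quad p=P(w\in Q).$$
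Then $p\ge\gamma/N$ and
$$N\,E|\hat p-p|\le\varepsilon.\tag{10}$$

*Exchanging responses.* Group the indices as $(1,2),(3,4),\dots$, and let $j'$ be the partner of $j$. Put
$$z_j=|\alpha_j-\alpha_{j'}|\,|\beta_j-\beta_{j'}|.$$
If $n$ is odd, set $z_n=0$ and omit $n$ from sums involving partners.

Condition on $Q$, on all the $U_j$, on the unordered sets $\{V_j,V_{j'}\}$, and on $V_n$ if $n$ is odd. This fixes $\mathcal O$. The orders within the groups are conditionally independent, and each has probability at least $\frac12(\min c/\max c)^2$.

Thus $n\hat p$ is conditionally a sum of independent terms, and the two values of the term for $\{j,j'\}$ differ by $z_j\le1$. By (14),
$$E|\hat p-p|\ge\frac1{Ln}E\Big(\sum_jz_j^2\Big)^{1/2}-\frac1n.\tag{11}$$

*Size of the exchanges.* Let $\mathcal J=\{j:\operatorname{dist}(\bar w_j,Q)\le1/k\}$ and $b=8\cdot4^{r+1}$. Consider the three events
$$\text{(a)}\ \ \sum_{j\in\mathcal J}\alpha_j\beta_j\ge\frac{\gamma n}{2N},\qquad
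\text{(b)}\ \ |\mathcal J|\le\frac{bn}N,\qquad
\text{(c)}\ \ \sum_{j\in\mathcal J}(\alpha_{j'}+\beta_{j'})\le\frac{\gamma|\mathcal J|}{8b}.$$

For (a), Chebyshev's inequality and (9) give
$$E\,\frac1n\sum_{j\notin\mathcal J}\alpha_j\beta_j\le\frac{L\varepsilon k^2}N\le\frac{L\delta^2}N.$$
By (10) and Markov's inequality, (a) fails with probability at most $2(\varepsilon+L\delta^2)/\gamma$. Fix $\delta$ so that this is at most $1/8$ for large $n$.

A point lies within $1/k$ of at most $4^{r+1}$ cubes. Hence (b) fails with probability at most $1/8$.

For (c), condition on $Q$ and on the unordered collection of complete observations $(U_j,V_j)$. The partner of an observation is then uniform among the others. The conditional mean of $|\mathcal J|^{-1}\sum_{\mathcal J}(\alpha_{j'}+\beta_{j'})$, read as zero if $\mathcal J$ is empty, is at most $2n^{-1}\sum_j(\alpha_j+\beta_j)$. Averaging over $Q$ gives at most $2(k^{-r}+k^{-1})$. So (c) fails with probability $O(1/k)$.

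For large $n$, all three events therefore hold together with probability at least $1/2$. Since $z_j\ge\alpha_j\beta_j-\alpha_{j'}-\beta_{j'}$, they imply
$$\sum_{j\in\mathcal J}z_j\ge\frac{3\gamma n}{8N}-1\ge\frac{\gamma n}{4N},\qquad\text{and hence}\qquad\sum_jz_j^2\ge\frac{\gamma^2n}{16bN}.$$

*Conclusion.* Now (10) and (11) give $\varepsilon\ge L^{-1}\sqrt{N/n}-N/n$. After multiplication by $n^{2/(5+r)}$, this becomes
$$\eta\ge L^{-1}(\delta^2/\eta)^{(r+1)/4}-o(1),$$
which is false for small $\eta$ and large $n$. ∎

Inequality (4) transfers both theorems to conditional densities.

**Corollary 3.3.** *Let $\hat f$ have the form (3).*

1. *Under the assumptions of Theorem 3.1, if the associated smoother is monotone, then almost surely $\mathrm{IAE}+\Delta\ge\frac\kappa2n^{-1/3}$ for large $n$.*
2. *Under the assumptions of Theorem 3.2, if it is unpaired, then $E(\mathrm{IAE}+\Delta)\ge\frac\kappa2n^{-2/(5+r)}$ for $n\ge n_0$.*

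### 3.4 Sharpness of the exponents

Let $\ell(u)=\log(u/(1-u))$ act coordinatewise, and let $\omega$ be the density of $(\ell(U_1),\ell(V_1))$. The next result is a standard bias and variance calculation; compare [4, 7].

**Proposition 3.4.** *Suppose that $\omega$ is $C^2$ and that each $\partial_j^2\omega$ is integrable. Let $a=n^{-1/(5+d)}$. Let $A_i$ and $B_i$ be the laws of $\ell^{-1}(\ell(U_i)+a\xi)$ and $\ell^{-1}(\ell(V_i)+a\zeta)$, with $\xi,\zeta$ standard normal. Then*
$$E\|\hat P-P\|=O(n^{-2/(5+d)}).$$
*For $d=1$, the same holds with $\hat U_i,\hat V_i$ in place of $U_i,V_i$, and the smoother is both monotone and unpaired.*

**Proof.** Total variation is unchanged by $\ell$. Let $K_a$ be the normal density with covariance $a^2\mathrm{Id}$. Smoothing one coordinate at a time gives
$$\|K_a*\omega-\omega\|_1\le\tfrac12a^2\sum_j\|\partial_j^2\omega\|_1.$$
The stochastic error is at most $n^{-1/2}\int(K_a^2*\omega)^{1/2}$. Logistic margins have all moments, so Cauchy–Schwarz with weight $(1+|z|)^{d+2}$ bounds this by $L(na^{d+1})^{-1/2}$. The first claim follows.

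For $d=1$, the $j$th order statistic of the $\ell(U_i)$ has the law of $\log\Gamma_j-\log\Gamma'_{n+1-j}$, for independent gamma variables with the indicated shapes. Since $E|\log(\Gamma_j/j)|\le Lj^{-1/2}$,
$$E\,\frac1n\sum_i|\ell(\hat U_i)-\ell(U_i)|\le Ln^{-1/2},$$
and likewise for the $V_i$. Shifting a normal law of variance $a^2$ by $t$ changes it by at most $|t|/a$ in norm. Using ranks therefore costs $O(n^{-1/2}/a)=O(n^{-1/3})$. ∎

**Remark 2.** The hypothesis holds if $c$ is $C^2$ on the closed cube. It also holds for the four families listed in Section 3.1. For these, the first and pure second derivatives of $\log\omega$ are bounded or, in the Gaussian case, bounded by a polynomial in the normal scores. For every dependent member of these families, the logit of the ranks is thus the best monotone transformation in $L^1$, up to a constant.

**Remark 3.** Suppose that $c$ is $C^2$ on the closed cube and depends on only $r$ coordinates of $u$. Smoothing those coordinates and drawing the others uniformly gives the order $n^{-2/(5+r)}$. The exponent in Theorem 3.2 is therefore sharp for every $1\le r\le d$.

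## 4 Comparison with other estimators

### 4.1 A local improvement in the Frank model

The simulation in [6] uses the Frank copula
$$C(u,v)=\log_\theta\Big(1+\frac{(\theta^u-1)(\theta^v-1)}{\theta-1}\Big)$$
with $\theta=100$. In this model a change of transformation does improve the pointwise rate. We take $\theta>1$, since replacing $Y$ by $-Y$ exchanges $\theta$ and $1/\theta$.

Define the increasing maps
$$\tau_1(u)=\sqrt{\theta^u-1},\qquad\tau_2(v)=-\sqrt{\frac{\theta-1}{\theta^v-1}},$$
write $\tau(u,v)=(\tau_1(u),\tau_2(v))$, and put
$$\hat c(u,v)=\frac{\tau_1'(u)\tau_2'(v)}{na^2}\sum_iK\Big(\frac{\tau(u,v)-\tau(\hat U_i,\hat V_i)}a\Big).\tag{12}$$

**Proposition 4.1.** *Let $R\subset(0,1)^2$ be compact.*

1. *If $K$ is the standard normal density and $a=1/\log n$, then $\sup_RE|\hat c-c|=O(n^{-1/2}\log^3n)$.*
2. *If $K$ is a radial, Lipschitz, compactly supported density and $a$ is a small enough constant, then $\sup_RE|\hat c-c|=O(n^{-1/2})$.*

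*The same orders hold in probability for $\hat c(F_n(x),G_n(y))-c(F(x),G(y))$ when $(F(x),G(y))\in R$.*

**Proof.** In the coordinates $(s,t)=\tau(u,v)$, the distribution function is $\log_\theta(1+s^2/t^2)$ on the half-strip $(0,\sqrt{\theta-1})\times(-\infty,-1)$. Its density is
$$\frac{-4st}{(s^2+t^2)^2\log\theta}=\frac2{\log\theta}\operatorname{Im}\frac1{(s+it)^2},$$
which is harmonic.

Take a compact rectangle $R'\subset(0,1)^2$ containing $R$ in its interior. Let $\varrho>0$ be smaller than the distance from $\tau(R')$ to the boundary of the half-strip. In case 2, choose $a$ so that the scaled kernel vanishes outside the disc of radius $\varrho$. In case 1, subtract from the scaled kernel its value at radius $\varrho$, and take the positive part. This changes its mass, and changes $\hat c$ on $R'$, by $o(1/n)$.

For $(u,v)\in R'$, each summand now vanishes unless the data point lies in a fixed compact subset of $(0,1)^2$. So $\hat c$ is an average of functions that are Lipschitz in the evaluation point and the data point, with constant $O(a^{-3})$. Replacing empirical margins by true ones costs
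$$O(a^{-3})\big(\|F_n-F\|_\infty+\|G_n-G\|_\infty+1/n\big),$$
whose expectation is $O(a^{-3}n^{-1/2})$.

What remains is an average of independent variables, with variance $O(1/(na^2))$. By the mean value property, its mean is $c(u,v)$ times the mass of the kernel. ∎

With (12) as its second factor and $g$ as smooth as in [6], estimator (2) has pointwise error $O_P(n^{-2/5})$. The error of $\hat g$ now dominates. The transformation uses $\theta$, as Section 2 permits.

In case 1 the smoother is both monotone and unpaired. Hence neither theorem of Section 3 remains true if the loss is restricted to a compact subset of the open square.

### 4.2 Estimators with unequal masses

A transformation preserves the mass of each observation, but other devices need not. Take $c(u,v)=1+\theta(1-2u)(1-2v)$ with $0<|\theta|<1$. Put $h(u)=\min(u,1-u)$ and
$$\hat c(u,v)=\frac1n\sum_i\frac{\mathbf 1_{|U_i-u|\le h(u)}}{2h(u)}\cdot\frac{\mathbf 1_{|V_i-v|\le h(v)}}{2h(v)}.$$
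This estimator is unbiased, because $c$ is affine in each variable. Its variance is at most $c/(4nh(u)h(v))$, so its expected $L^1$ error is $O(n^{-1/2})$.

The term $\Delta$ therefore cannot be removed from Corollary 3.3(2). Our bounds give no information when $\Delta$ is comparable to the stated rate or larger, as can happen with ratio estimators and multiplicative corrections. Nor do they cover signed kernels or local likelihood methods.

### 4.3 The remaining restrictions

Some restriction on the $A_i$ and $B_i$ is necessary. Otherwise, for $d=1$, take $A_i$ uniform on $((i-1)/n,i/n]$, and let $B_i$ be the true law of $V$ given that $U$ lies in this interval. The error is then $O(1/n)$ for Lipschitz $c$.

Some smoothness is necessary too. If $c$ is constant on the cells of a finite grid, the histogram on that grid has expected error $O(n^{-1/2})$.

## Discussion

For nonnegative product kernels, the question of the best transformation has different global and local answers. In $L^1$, no monotone transformation beats $n^{-1/3}$ for any dependent copula satisfying (A), and the logit of the ranks attains that order for the four families considered. Locally, a transformation can remove the bias altogether, as it does for the Frank copula.

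We have not determined the best constant in the global bound. Nor have we classified the copulas that marginal transformations can make harmonic.

## 5 Appendix: auxiliary results

### 5.1 Two elementary inequalities

For each compact interval $I\subset(0,1)$, fix a compact interval $I^+\subset(0,1)$ containing $I$ in its interior. For $\phi$ bounded on $[0,1]$ and $C^2$ on $I^+$, put
$$N_I(\phi)=\sup_{[0,1]}|\phi|+\sup_{I^+}|\phi''|.$$
Taylor's formula gives $|\phi'|\le L_IN_I(\phi)$ on $I$. For $s\in I$ and $u\in[0,1]$, the first-order remainder at $s$ is at most $L_IN_I(\phi)(u-s)^2$; outside $I^+$ this holds because $|u-s|$ is bounded below. Hence every $[0,1]$-valued variable $S$ satisfies
$$|\mathsf E\phi(S)-\phi(s)|\le L_IN_I(\phi)\big(|\mathsf ES-s|+\mathsf E(S-s)^2\big),\qquad s\in I.\tag{13}$$

Next, let $\Sigma$ be a sum of independent variables, each within $2$ of its mean. For every real $x$,
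$$E|\Sigma-x|\ge\tfrac16\big(\sqrt{\operatorname{Var}\Sigma}-1\big).\tag{14}$$
Only the case $v=\operatorname{Var}\Sigma\ge1$ needs proof. The central fourth moment is then at most $3v^2+4v\le7v^2$. Hölder's inequality gives $E|\Sigma-E\Sigma|\ge\sqrt{v/7}$, and $E|\Sigma-x|$ is at least half of this.

### 5.2 Localization of monotone smoothers

The first lemma touches a graph by planes, an idea borrowed from the Alexandrov–Bakelman–Pucci method [2].

**Lemma 5.1.** *Let $D$ be continuous on $[0,1]^q$, $C^2$ in the interior, zero on the boundary, and not identically zero. After possibly replacing $D$ by $-D$, there are a nondegenerate closed cube $O\subset(0,1)^q$ and $\kappa_0>0$ such that*
$$D(s)+\nabla D(s)\cdot(u-s)-D(u)\ge\kappa_0|u-s|^2\qquad(s\in O,\ u\in[0,1]^q).$$

**Proof.** We may assume $\max D>0$. For small $z$, every maximizer of $D(u)-z\cdot u$ is interior and satisfies $\nabla D=z$. The maximum is a convex function of $z$, so it is differentiable almost everywhere. At a point of differentiability the maximizer is unique. By Sard's theorem, almost every $z$ is also a regular value of $\nabla D$.

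Choose a small $z$ with both properties, and let $s^0$ be the maximizer. The Hessian at $s^0$ is negative semidefinite and invertible. It is therefore uniformly negative definite on an open ball $B$ around $s^0$, and Taylor's formula gives the inequality for $s,u\in B$.

For $s=s^0$ and $u\notin B$, the left side is bounded away from zero, by uniqueness and compactness. By continuity this persists for $s$ near $s^0$. ∎

**Lemma 5.2.** *Assume (A) and $C(u,v)\not\equiv uv$. There are nondegenerate compact intervals $I,J\subset(0,1)$, depending only on $P$, with $c>0$ on $I\times J$ and the following property. For independent $[0,1]$-valued processes $S,T$, (6) implies (7).*

**Proof.** Put $D=C-uv$. By (6) and independence,
$$|\mathsf ED(S(s),T(t))-D(s,t)|\le6\varepsilon.$$
Apply Lemma 5.1 at the random point $(S(s),T(t))$ and take expectations. The linear term is $O(\varepsilon)$ by (6). This proves (7) on a square $I_0\times J_0$. If $c$ is not identically zero there, shrink the square to finish.

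Otherwise, write $J_0=[t_0,t_1]$ and put
$$\chi(u)=C(u,t_1)-C(u,t_0)-(t_1-t_0)u,\qquad\text{so that}\qquad\chi'(u)=\int_{J_0}c(u,v)\,dv-(t_1-t_0).$$
The function $\chi$ vanishes at $0$ and $1$. It is not identically zero, since $\chi'<0$ on $I_0$.

By (A) and (13), $|\mathsf EC(u,T(t))-C(u,t)|\le L\varepsilon$ for all $u\in[0,1]$ and $t\in J_0$. Together with (6) and independence, this gives $|\mathsf E\chi(S(s))-\chi(s)|\le L\varepsilon$ for all $s\in[0,1]$.

Lemma 5.1 applied to $\chi$ now yields an interval $I_1$ on which $\mathsf E(S(s)-s)^2\le L\varepsilon$ and $\chi'$ is not constant. The latter fact shows that $c$ is not identically zero on $I_1\times J_0$. Shrink this rectangle. ∎

### 5.3 Fluctuations on a grid

**Lemma 5.3.** *Let $c$ be continuous and positive on $I\times J$, and let $k\asymp n^{1/6}$ be deterministic. There is $\gamma>0$, depending only on $c,I,J$, such that almost surely, for large $n$:*

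*(i) some function (8) satisfies $(P_n-P)\varphi\ge\gamma k/\sqrt n$;*

*(ii) for every function (8), and every $\tilde\varphi$ with the same signs and nondecreasing knots in $n^{-4}\mathbb Z\cap[0,1]$,*
$$|(P_n-P)(\tilde\varphi-\varphi)|\le4k\sqrt{P(\tilde\varphi\ne\varphi)/n}+8k^2/n.$$

**Proof.** (i) The maximum over signs is $Z=\sum_{l,m}|(P_n-P)(H_l\otimes H_m^*)|$. The function $H_l\otimes H_m^*$ equals $\pm1$ on a rectangle of probability $p_{lm}\asymp k^{-2}$ and vanishes elsewhere. Its variance is thus at least $p_{lm}-p_{lm}^2$. By (14), $EZ\ge2\gamma k/\sqrt n$ for a suitable $\gamma$ and large $n$.

Changing one observation changes $Z$ by at most $2/n$. The bounded differences inequality gives $\Pr(Z<\gamma k/\sqrt n)\le e^{-\gamma^2k^2/2}$, which is summable.

(ii) The difference $\tilde\varphi-\varphi$ is bounded by $2$ and has variance at most $4P(\tilde\varphi\ne\varphi)$. By Bernstein's inequality, the bound fails for a fixed pair with probability at most $2e^{-2k^2}$. There are at most $2^{k^2}(n^4+1)^{4k+2}$ pairs, so the union bound is summable. ∎

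### 5.4 The sample with its pairing forgotten

Under (B), write the singular value decomposition
$$c(u,v)=\sum_{j\ge0}\rho_j\phi_j(u)\psi_j(v),\qquad1=\rho_0\ge\rho_1\ge\dots,$$
with $\phi_0=\psi_0=1$ and only positive singular values retained. We have $\sum\rho_j^2<\infty$. Subtracting the constant $\min c$ from the kernel shows that $\rho_1\le1-\min c<1$.

Let $\mu_n,\nu_n$ be the empirical measures of the $U_i$ and the $V_i$. Let $\hat\rho_0\ge\hat\rho_1\ge\dots$ be the singular values of the kernel $c$ acting from $L^2(\nu_n)$ to $L^2(\mu_n)$.

The likelihood expansion below comes from work on broken samples [1, 11] and on discrete Schrödinger bridges [10].

**Lemma 5.4.** *Under (B), for each fixed $j$ with $\rho_j>0$,*
$$E\big\|E[P_n|\mathcal O]-c\cdot(\mu_n\otimes\nu_n)\big\|=O(n^{-1/2}),\qquad E|\hat\rho_j-\rho_j|=O(n^{-1/2}).$$

**Proof.** Let $E_0$ denote expectation when all $2n$ variables are independent and uniform. The likelihood ratio of $\mathcal O$ is
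$$\Lambda_n=\frac1{n!}\sum_\pi\prod_ic(U_i,V_{\pi(i)}).$$
By Bayes' formula, $E[P_n|\mathcal O]$ gives the point $(U_i,V_j)$ the mass $n^{-2}c(U_i,V_j)\Lambda_{n-1}^{ij}/\Lambda_n$, where $\Lambda^{ij}_{n-1}$ omits $U_i$ and $V_j$. By symmetry, the first expectation in the lemma equals
$$E_0\big[c(U_n,V_n)\,|\Lambda_n-\Lambda_{n-1}|\big].$$

Put $q_k=\frac1{k!}\sum_\pi\prod_{i\le k}(c(u_i,v_{\pi(i)})-1)$. Expanding the products gives
$$\Lambda_n=\sum_{k=0}^n\binom nk^{-1}\sum_{|I|=|J|=k}q_k(U_I,V_J),$$
where $I,J$ run over subsets of $\{1,\dots,n\}$. These terms are orthogonal under $E_0$, because $c-1$ integrates to zero in each variable.

The function $q_k$ is the kernel of the $k$th symmetric tensor power of $c-1$. Therefore
$$b_k:=E_0q_k^2=\sum_{1\le j_1\le\dots\le j_k}\rho_{j_1}^2\cdots\rho_{j_k}^2,\qquad\sum_kb_kz^k=\prod_{j\ge1}(1-z\rho_j^2)^{-1}.$$
The product is finite for some $z>1$, so $\sum kb_k<\infty$.

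For $k<n$, the components of order $k$ of $\Lambda_n$ and $\Lambda_{n-1}$ each have squared norm $b_k$, and their inner product is $(1-k/n)b_k$. The component of order $n$ of $\Lambda_n$ has squared norm $b_n$. Hence
$$E_0(\Lambda_n-\Lambda_{n-1})^2\le\frac2n\sum_kkb_k,$$
which proves the first claim.

The $\hat\rho_j^2$ are the eigenvalues on $L^2(\nu_n)$ of the kernel $\int c(u,v)c(u,v')\,\mu_n(du)$. Replace $\mu_n$ by the uniform law. The squared Hilbert–Schmidt norm of the change has expectation $O(1/n)$, because all but at most two of the $U$'s are independent of any given $(V_i,V_l)$.

The same argument with the variables exchanged then replaces $\nu_n$ by the uniform law. Weyl's inequality gives $E|\hat\rho_j^2-\rho_j^2|=O(n^{-1/2})$, and we divide by $\rho_j$. ∎

### 5.5 Localization of unpaired smoothers

Processing two variables separately cannot increase their canonical correlations [18, 12]. The next lemma quantifies the case of near equality.

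**Lemma 5.5.** *Assume (B) and $r\ge1$. There are $\gamma>0$ and a bounded map $w(u,v)=(\Phi(u),\Psi(v))\in\mathbb R^r\times\mathbb R$, depending only on $P$, with two properties. The law of $w$ under $P$ dominates $\gamma$ times Lebesgue measure on a unit cube. Moreover, every unpaired smoother satisfies*
$$E\,\frac1n\sum_i\int|w-\bar w_i|^2\,d(A_i\otimes B_i)\le L\big(E\|\hat P-P\|+n^{-1/2}\big),$$
*where $\bar w_i=\int w\,d(A_i\otimes B_i)$.*

**Proof.** The function $\phi_j=\rho_j^{-1}\int c(\cdot,v)\psi_j(v)\,dv$ is $C^1$, and so is $\psi_j$. Extend them by zero outside their cubes.

For every $u$ and every direction $z$, the function $\partial_zc(u,\cdot)$ lies in the closed span of the $\psi_j$, with coefficients $\rho_j\partial_z\phi_j(u)$. The rank in the definition of $r$ is thus the dimension of the span of the $\nabla\phi_j(u)$. By continuity, its maximum is attained at an interior point.

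Choose $\Phi=(\phi_{j_1},\dots,\phi_{j_r})$ of rank $r$ at that point, and let $\Psi=\psi_1$, which is not constant. The inverse function theorem and $\min c>0$ give the required domination on a small cube. Rescaling $w$ at the end makes it a unit cube.

Let $m=\max_l j_l$, $\phi=(\phi_0,\dots,\phi_m)^\top$ and $\psi=(\psi_0,\dots,\psi_m)^\top$. Put $\bar\phi(U_i)=\int\phi\,dA_i$ and $\bar\psi(V_i)=\int\psi\,dB_i$. Define
$$M_1=\int\bar\phi\bar\phi^\top d\mu_n,\qquad W_1=\frac1n\sum_i\operatorname{Cov}_{A_i}(\phi),\qquad M=\iint\bar\phi\bar\psi^\top c\,d\mu_nd\nu_n,$$
and define $M_2,W_2$ likewise from $\psi$. These matrices are bounded and $\mathcal O$-measurable. It suffices to bound $E\operatorname{tr}(W_1+W_2)$.

Set
$$e=E\big[\|\hat P-P\|\,\big|\,\mathcal O\big]+\big\|E[P_n|\mathcal O]-c\cdot(\mu_n\otimes\nu_n)\big\|+\max_{j\le m}|\hat\rho_j-\rho_j|.$$
We have $\hat P(\phi\phi^\top)=M_1+W_1$, the analogous identity for $\psi$, and $\hat P(\phi\psi^\top)=P_n(\bar\phi\bar\psi^\top)$. Taking conditional expectations gives
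$$M_1+W_1=\mathrm{Id}+O(e),\qquad M_2+W_2=\mathrm{Id}+O(e),\qquad M=\operatorname{diag}(\rho_0,\dots,\rho_m)+O(e).$$

The norm of the $(m+1)$th exterior power of an operator is the product of its $m+1$ largest singular values. Consequently
$$(\det M)^2\le(\hat\rho_0\cdots\hat\rho_m)^2\det M_1\det M_2.$$
Applying $x\le\exp(x-1)$ to the eigenvalues of $M_i$ gives $\det M_i\le\exp(-\operatorname{tr}W_i+Le)$. When $e$ is below a small constant, it follows that
$$1-Le\le\exp\big(-\operatorname{tr}(W_1+W_2)+Le\big),$$
and so $\operatorname{tr}(W_1+W_2)\le Le$. For larger $e$ the same bound follows from boundedness. Take expectations and apply Lemma 5.4. ∎
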